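# The Query Cost of Risk Aversion in Dynamic Programming with Smooth Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

At how many states must a model with recursive preferences be examined in order to solve it? We answer this question for risk-sensitive programs on $[0,1]^d$, with $d$ fixed, whose value function is a polynomial with values in $[0,1]$. With risk sensitivity $\theta\ge0$ and discount factor $\beta$, the answer is $\min\{e^{\theta},(1-\beta)^{-1/2}\}^d$, up to factors polynomial in the degree and in the logarithms of the horizon and the accuracy. The lower bound requires the degree to exceed a polylogarithmic threshold and holds for all adaptive randomized algorithms. When the second term is the smaller, fitted value function iteration attains the bound. Otherwise, it is attained by an algorithm that evaluates the Bellman operator at critical points of random rational functions. This algorithm extends to a general class of isotone concave operators that includes standard Epstein–Zin specifications.

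## 1 Introduction

Recursive preferences let a modeler raise risk aversion without changing the willingness to substitute over time. The specifications of Epstein and Zin (1989) and Hansen and Sargent (2008) are widely used for this purpose, often with a discount factor close to one. Such models have a reputation for being hard to compute, and log-linear methods can be seriously inaccurate on them (Pohl, Schmedders, and Wilms 2018).

Batista (2021) supplies a stable global method. Working in the framework of Ren and Stachurski (2018), he shows that fitted value function iteration converges geometrically when the approximation operator is isotone, is convex or concave, and meets a boundary condition. He then ranks several schemes by experiment. This leaves two questions. Is fitted iteration close to the best possible method? And is the difficulty of recursive preferences intrinsic, or an artifact of the methods in use?

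This paper answers both for risk-sensitive preferences, which include Epstein–Zin preferences with unit elasticity of substitution. We fix the dimension $d$, treat maximization and integration as exact, and count the states that an algorithm examines. Suppose that the value function is a polynomial of degree $m$ with values in $[0,1]$, and put

$$M=\min\{e^{\theta},\,(1-\beta)^{-1/2}\}.$$

We show that $M^d$ states suffice and, once $m$ exceeds a multiple of $(1+\log M)^3$, are necessary. Both statements hold up to factors polynomial in $m$ and in the logarithms of the horizon and the accuracy. The cost thus grows exponentially with risk sensitivity until it reaches the size of a grid of mesh $\sqrt{1-\beta}$. Every method whose grid is fixed in advance pays that maximal cost, even when $\theta=0$.

The main algorithm applies more widely. It covers Epstein–Zin preferences whose risk aversion exceeds both one and the inverse elasticity of substitution, as well as all Ren–Stachurski programs with constant bounds. Given fixed bounds on the range and analyticity of the solution, its total number of pointwise Bellman evaluations is polylogarithmic in the horizon and the accuracy, for any number of actions.

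Earlier work mostly concerns additive preferences. Gordon (1995) and Stachurski (2008) analyze nonexpansive fitted iteration, and Chow and Tsitsiklis (1989) study the complexity of programs with Lipschitz primitives. The closest results assume, as we do, that only the value function lies in a known linear space. Weisz et al. (2021) give a planner whose query cost is polynomial when the number of actions is fixed. Weisz, Szepesvári, and György (2022) show that, for arbitrary features, no polynomial bound is possible with many actions. Our algorithm avoids this obstruction by using the geometry of polynomials in a fixed number of variables.

Zanette (2021) proves lower bounds for nonadaptive queries by hiding a reward near the peak of the value function. We borrow that device, but his instances can be solved quickly by adaptive queries and ours cannot. Fei et al. (2020) find exponential dependence on risk sensitivity in the regret of learning from samples. Here it arises with exact integrals and known transition probabilities. To our knowledge, neither our adaptive upper bound nor the matching lower bound has appeared before.

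Section 2 collects notation and two known results. Section 3 describes the model and states the main theorem. Section 4 proves the upper bounds, section 5 proves the lower bounds, and section 6 concludes.

## 2 Preliminaries

Let $\mathrm X=[0,1]^d$ and let $\|\cdot\|$ be the supremum norm on $C(\mathrm X)$. Let $\mathcal F_m$ be the polynomials of total degree at most $m\ge1$, so that $D=\dim\mathcal F_m\le(2m)^d$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

An ellipsoid $E\subset\mathcal F_m$ with center $p$ can be written as $\{q:|q-p|_E\le1\}$ for a Euclidean norm $|\cdot|_E$. A standard Gaussian for this norm has independent $N(0,1)$ coordinates in an orthonormal basis.

**Definition** (Critical Point). A point of $\mathrm X$ is *critical* for a smooth function if the restriction of the function to the relatively open face containing that point has zero gradient there. Vertices are always critical.

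Every maximizer over $\mathrm X$ is critical. We use the following results from Grötschel, Lovász, and Schrijver (1988, section 3.3) and Azaïs and Wschebor (2009, theorem 6.2 and proposition 6.5).

**Theorem 1** (Shallow Cuts). *Let $E$ be an ellipsoid with center $p$ in dimension $D\ge2$. If a closed halfspace omits some $q$ with $|q-p|_E\le1/(2D)$, then its intersection with $E$ lies in an explicit ellipsoid of volume at most $e^{-1/(20D)}\operatorname{vol}E$.*

**Theorem 2** (Kac–Rice). *Let $Y\subset\mathbb R^j$ be open and let $\Phi:Y\to\mathbb R^j$ be a Gaussian field with smooth paths. Suppose that each $\Phi(x)$ has a density $\varphi_x$. Then almost surely all zeros of $\Phi$ are nondegenerate and, for Borel $Z\subset Y$,*

$$\mathbb E\,\#\{x\in Z:\Phi(x)=0\}=\int_Z\varphi_x(0)\,\mathbb E\big[\,|\det\Phi'(x)|\;\big|\;\Phi(x)=0\big]\,dx.$$

## 3 The Model

### Risk-sensitive programs

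A program consists of a nonempty, compact valued, continuous feasible correspondence $\Gamma$ on $\mathrm X$, a continuous reward $r$, and a weakly continuous transition kernel $P$. Given $\beta\in(0,1)$ and $\theta\ge0$, its Bellman operator is

$$Tv(x)=\max_{a\in\Gamma(x)}\{r(x,a)+\beta R(x,a,v)\},\qquad R(x,a,v)=-\frac1\theta\log\int e^{-\theta v(y)}P(x,a,dy).$$

When $\theta=0$, $R$ is the expectation of $v$. The certainty equivalent $R$ is nonexpansive in $v$ and nonincreasing in $\theta$. Hence $T$ is a $\beta$-contraction, and its fixed point is the value function $v^*$. We write $\delta=1-\beta$.

**Definition** (State Complexity). An algorithm *inspects* a state $x$ by learning $\Gamma(x)$, $r(x,\cdot)$ and $P(x,\cdot,\cdot)$. It may randomize, choose states adaptively, and compute without limit. Let $N=N(\theta,\beta,m,\epsilon)$ be the least number of inspections with which some algorithm returns $\hat v$ satisfying $\|\hat v-v^*\|\le\epsilon$ with probability at least $2/3$, for every program such that $v^*\in\mathcal F_m$ and $0\le v^*\le1$.

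The range $[0,1]$ is a choice of units. In other units, $\theta$ is replaced by its product with the length of the interval known to contain the values of $v^*$.

**Theorem 3.** *Let $\theta\ge0$, $\beta\in(0,1)$, $\epsilon\in(0,1/4]$ and $M=\min\{e^\theta,\delta^{-1/2}\}$.*

*(a) For every $m\ge1$,*
$$N\le C\,M^d\Big(m\log\frac{m}{\delta\epsilon}\Big)^{2d^2+3d+2}.$$

*(b) If $m\ge C(1+\log M)^3$, then*
$$N\ge c\,M^d\,(1+\log M)^{-5d/2}.$$

*(c) If $m\ge2$ and $\delta\le m^{-d}$, then $N\ge c\,(m/\log^2m)^{d(d+1)/2}$.*

For example, let $\delta\to0$ with $\epsilon=\delta$, $m=\lceil\log^4(1/\delta)\rceil$ and $\theta=a\log(1/\delta)$ for a fixed $a\ge0$. Then $N=\delta^{-d\min\{a,1/2\}+o(1)}$. Part (c) shows that the exponent of $m$ in (a) must be of order $d^2$.

### Concave operators

The main algorithm needs only the following structure.

**Definition** (Admissible Operator). Let $\kappa\ge1$. A self-map $U$ of the strictly positive functions in $C(\mathrm X)$ is *$(\beta,\kappa)$-admissible* if it is isotone and concave and has a fixed point $u^*$ such that

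$$1/\kappa\le u^*\le1\qquad\text{and}\qquad U(\lambda u^*)\le\lambda^\beta u^*\ \text{ for all }\lambda\ge1.$$

**Definition** (Evaluation). An *evaluation* of $U$ at $(x,u)$ returns $Uu(x)$ and a supergradient. This is a continuous affine functional $\ell$ with $\ell(u)=Uu(x)$ and $\ell(u')\ge Uu'(x)$ for all strictly positive $u'$.

A supergradient exists because $u\mapsto Uu(x)$ is concave and positive on an open convex set. It is isotone because it is positive on the whole cone. In the examples below, it is a tangent to the objective at the optimal action, so an evaluation amounts to solving the one-period problem at one state.

**Example** (Risk-sensitive preferences). Suppose that $0\le v^*\le1$, and let $\vartheta=\max\{\theta,1\}$. In the variable $u=e^{-\vartheta v}$, the Bellman operator becomes

$$Uu(x)=\min_{a\in\Gamma(x)}e^{-\vartheta r(x,a)}\Big(\int u^{\theta/\vartheta}\,dP(x,a,\cdot)\Big)^{\beta\vartheta/\theta}.$$

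When $\theta=0$, the last factor is the geometric mean of $u$ raised to the power $\beta$. Power means of order at most one are concave, and $U$ is homogeneous of degree $\beta$. So $U$ is $(\beta,e^{\vartheta})$-admissible.

**Example** (Epstein–Zin preferences). Let $b$ be the discount factor, $1/\rho\ne1$ the elasticity of substitution and $\gamma>\max\{1,\rho\}$ the coefficient of risk aversion. Suppose that consumption $\mathsf c(x,a)$ is positive and continuous and that lifetime utility satisfies $1\le V^*\le\bar V$. Put $u=V^{1-\gamma}$, $\chi=(1-\gamma)/(1-\rho)$ and

$$Uu(x)=\min_{a\in\Gamma(x)}\psi_{x,a}\Big(\int\min\{u,1\}\,dP(x,a,\cdot)\Big),\qquad\psi_{x,a}(t)=\big((1-b)\,\mathsf c(x,a)^{1-\rho}+b\,t^{1/\chi}\big)^{\chi}.$$

Each $\psi_{x,a}$ is increasing and concave (Ren and Stachurski 2018, section 3.2) and has elasticity below one. Hence $U$ is admissible with $\kappa=\bar V^{\gamma-1}$, where $\beta$ is the largest elasticity over feasible $(x,a)$ and $t\in[1/\kappa,1]$. When $\rho=1$, the function $\log V^*/\log\bar V$ solves a risk-sensitive program with $e^\theta=\bar V^{\gamma-1}$.

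**Example** (Ren–Stachurski programs). Take a concave program with constant bounds, rescaled to $0$ and $1$. Its Bellman operator $S$ is isotone and concave, with $\eta\le S\le1$ for some $\eta\in(0,1)$. Put $Uu=S\min\{u,1\}$. For $t\in(0,1]$,

$$U(tu)\ge tUu+(1-t)\eta\ge\big((1-\eta)t+\eta\big)Uu\ge t^{1-\eta}\,Uu.$$

So $U$ is $(1-\eta,\kappa)$-admissible whenever $u^*\ge1/\kappa$. Convex programs reduce to this case by a change of sign. Subhomogeneity of this kind is familiar from Marinacci and Montrucchio (2010).

## 4 Algorithms and Upper Bounds

Concavity makes the inequalities $q(x)\le Uq(x)$ convex constraints on $q$. Imposing such constraints on a space of polynomials goes back to Schweitzer and Seidmann (1985), and sampling them to de Farias and Van Roy (2004). The difficulty is to find a violated constraint. If $q$ exceeds $u^*$ somewhere, then there is a violation at the maximizer of $q/u^*$. But $u^*$ is unknown, and the violation may be confined to a tiny neighborhood of that point.

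We therefore perturb $q$ and consider the set swept out by the maximizer, as in the Alexandrov–Bakelman–Pucci argument (Caffarelli and Cabré 1995). The next lemma lets us sample from this set without knowing $u^*$.

### 4.1 Critical points of random functions

**Lemma 1.** *Let $p\in\mathcal F_m$ be strictly positive on $\mathrm X$. Let $\omega$ be a standard Gaussian for any Euclidean norm $|\cdot|$ on $\mathcal F_m$. For $e\in\mathcal F_m$ and Borel $Z\subset\mathrm X$, let $n_e(Z)$ be the expected number of critical points of $(e+\omega)/p$ in $Z$. Then $\omega/p$ almost surely has at most $(6m)^d$ critical points, and*

$$n_e(Z)\le C(1+|e|)^d\,n_0(Z).$$

*Proof.* There are $3^d$ faces, and vertices contribute equally to $n_e$ and $n_0$. Fix an open face $Y$ of dimension $j\ge1$. For $x\in Y$, let $\Lambda_xg=\nabla_Y(g/p)(x)$. This linear map is onto $\mathbb R^j$, as one sees from affine $g$ vanishing at $x$. So theorem 2 applies to $\Phi(x)=\Lambda_x(e+\omega)$.

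Step 1: the number of critical points.

Almost surely, every critical point of $\omega/p$ in $Y$ is a nonsingular solution of the $j$ equations $p\nabla_Y\omega-\omega\nabla_Yp=0$. These have degree at most $2m$. Bézout's theorem allows at most $(2m)^j$ such solutions, which proves the first claim.

Step 2: comparison of the integrands in theorem 2.

The density of $\Phi(x)$ at zero is largest when $e=0$. Let $\Pi_x$ be the orthogonal projection onto $\ker\Lambda_x$. Then $\Pi_x(e+\omega)$ is independent of $\Phi(x)$, and it equals $e+\omega$ when $\Phi(x)=0$. The conditional expectation in theorem 2 is therefore $\mathbb E|H_x(e+\omega)|$, where

$$H_x(g)=\det\nabla_Y^2\big((\Pi_xg)/p\big)(x)$$

is a polynomial in $g$ of degree at most $d$.

Let $\nu$ be a standard normal variable. On univariate polynomials $h$ of degree at most $d$, the norm $\mathbb E|h(\nu)|$ is equivalent to the largest absolute coefficient. Hence $\mathbb E|h(t+\nu)|\le C(1+|t|)^d\,\mathbb E|h(\nu)|$ for all real $t$. Conditioning on the component of $\omega$ orthogonal to $e$ gives

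$$\mathbb E|H_x(e+\omega)|\le C(1+|e|)^d\,\mathbb E|H_x(\omega)|.$$

Integrating over $Z\cap Y$ and summing over faces completes the proof. □

The exponent in lemma 1 is the dimension of the state space, rather than that of $\mathcal F_m$. Moreover, the constant does not depend on the norm.

### 4.2 An adaptive algorithm

**Theorem 4.** *Let $U$ be $(\beta,\kappa)$-admissible. Suppose that some element of $\mathcal F_m$ lies within $\xi\in(0,1/4]$ of $u^*$. Then algorithm 1 makes at most*

$$C\,\kappa^d\,m^{2d^2+3d}\log^2(m/\xi)$$

*evaluations. With probability at least $2/3$, it returns $p\in\mathcal F_m$ such that $p\ge1/\kappa$ and $\|p-u^*\|\le400\,D^{3/2}\kappa\xi/\delta$.*

In the algorithm, to *cut* with an inequality in $f$ means to replace $E$ by the ellipsoid of theorem 1 and begin the next round. The parameters are

$$\alpha=\frac1{20D^{3/2}},\qquad I=1+\Big\lfloor20D^2\log\frac{2\sqrt D}{\xi}\Big\rfloor,\qquad n=\big\lceil C_0(\kappa mD^2)^d\log(3I)\big\rceil,$$

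where $C_0$ is a sufficiently large constant depending on $d$.

---

**Algorithm 1** Ellipsoid Method with Random Critical Points

Initialize $E$ as the smallest-volume ellipsoid containing $\{f\in\mathcal F_m:\|f\|\le2\}$. Perform at most $I$ rounds. In each round, let $p$ be the center of $E$ and let $B=\{q:|q-p|_E\le1/(2D)\}$.

1. If $q(x)\notin[1/\kappa,2]$ for some $q\in B$ and $x\in\mathrm X$, cut with whichever of $f(x)\ge1/\kappa$ and $f(x)\le2$ fails for $q$.
2. Let $(g_0,x_0)$ maximize $g(x)/p(x)$ over $|g|_E\le\alpha$ and $x\in\mathrm X$, and let $\zeta$ be the maximum. If $\zeta\le8\kappa\xi/\delta$, return $p$.
3. Repeat the following trial up to $n$ times.
   - Draw independent standard Gaussians $\omega,\omega'$ for $|\cdot|_E$.
   - Choose $x$ uniformly among the critical points of $\omega/p$, and put $q=p+2\alpha\omega'$.
   - If $q\in B$, evaluate $U$ at $(x,q)$. If in addition $q(x)-Uq(x)>4\xi$, cut with $f(x)-\ell(f)\le4\xi$.
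4. If no trial produced a cut, cut with $f(x_0)\ge(1-3\zeta)\,p(x_0)$.

---

*Proof.* Let $G=\{f\in\mathcal F_m:u^*\le f\le u^*+4\xi\}$. This set lies in the initial ellipsoid and contains a supremum-norm ball of $\mathcal F_m$ of radius $\xi$. Call a cut *valid* if its inequality holds throughout $G$.

Whenever line 2 is reached, every element of $B$ takes values in $[1/\kappa,2]$. In particular, $p-g_0/(2D\alpha)>0$, so $\zeta\le2D\alpha\le1/10$.

Step 1: theorem 1 applies to every cut, and the cuts in lines 1 and 3 are valid.

The cuts in lines 1 and 3 omit $q\in B$. The cut in line 4 omits $p-4g_0\in B$. Validity in line 1 is immediate. In line 3, every $f\in G$ satisfies

$$\ell(f)\ge\ell(u^*)\ge Uu^*(x)=u^*(x)\ge f(x)-4\xi.$$

In steps 2 to 4, we consider a round that reaches line 3 with $G\subset E$, and in which the cut in line 4 would be invalid. Thus some $f\in G$ has $f(x_0)<(1-3\zeta)p(x_0)$. Put $\lambda_0=\max_{\mathrm X}p/f$, so that

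$$(1-3\zeta)^{-1}<\lambda_0\le2\kappa.$$

Let $Z$ be the compact set of points that maximize $(g-\lambda_0f)/p$ for some $g$ with $|g|_E\le\alpha$.

Step 2: for each $x\in Z$, there is $q_x$ with $|q_x-p|_E\le2\alpha$ and $q_x(x)-Uq_x(x)>4\xi$.

Choose $g$ for $x$ as in the definition of $Z$. The maximum of $-\lambda_0f/p$ is $-1$. So the maximum of $(g-\lambda_0f)/p$ is $-(1-\mu)$ for some $|\mu|\le\zeta$. Put

$$q_x=p+\frac g{1-\mu},\qquad\lambda=\frac{\lambda_0}{1-\mu}\ge\frac1{(1-3\zeta)(1+\zeta)}\ge1+2\zeta.$$

Then $|q_x-p|_E\le2\alpha$, so $q_x\in B$. Moreover, $q_x\le\lambda f$, with equality at $x$. Since $u^*\le f\le(1+4\kappa\xi)u^*$, admissibility gives

$$q_x(x)\ge\lambda u^*(x),\qquad Uq_x(x)\le\lambda^\beta(1+4\kappa\xi)\,u^*(x).$$

We also have $\lambda^\delta-1\ge\delta\log(1+2\zeta)\ge\delta\zeta>8\kappa\xi$. Therefore

$$q_x(x)-Uq_x(x)\ge\lambda^\beta u^*(x)\,(\lambda^\delta-1-4\kappa\xi)>4\xi.$$

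Step 3: given $x\in Z$, a trial produces a cut with probability at least $1/10$.

Let $\ell_x$ be a supergradient at $(x,q_x)$. Consider the inequality

$$q(x)-\ell_x(q)\ge q_x(x)-\ell_x(q_x).$$

Every $q\in B$ that satisfies it has $q(x)-Uq(x)>4\xi$. It defines a halfspace containing $q_x$, or the whole space. Since $|q_x-p|_E\le2\alpha$, the draw $q=p+2\alpha\omega'$ satisfies it with probability at least $\mathbb P\{N(0,1)\ge1\}>0.15$. By Markov's inequality, $q\notin B$ with probability at most $16\alpha^2D^3=0.04$.

Step 4: a trial draws $x\in Z$ with probability at least $c\,(\kappa mD^2)^{-d}$.

Put $\sigma=\alpha/(2\sqrt D)$ and $e=\lambda_0(p-f)/\sigma$. Since $f\in E$, we have $|e|_E\le80\kappa D^2$. Also,

$$\frac{\sigma\omega-\lambda_0f}{p}=\sigma\,\frac{e+\omega}{p}-\lambda_0.$$

With probability at least $3/4$ we have $|\sigma\omega|_E\le\alpha$, and then every maximizer of $(e+\omega)/p$ lies in $Z$. Hence $n_e(Z)\ge3/4$, and lemma 1 gives $n_0(Z)\ge c\,(\kappa D^2)^{-d}$. A uniformly chosen critical point of $\omega/p$ lies in $Z$ with probability at least $n_0(Z)/(6m)^d$.

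Step 5: conclusion.

By steps 3 and 4 and the choice of $n$, the first invalid cut occurs in any given round with probability at most $1/(3I)$. So, with probability at least $2/3$, all cuts are valid and $G\subset E$ throughout. We work on this event.

By John's theorem, the initial ellipsoid lies in $\{\|f\|\le2\sqrt D\}$. Its volume is therefore at most $(2\sqrt D/\xi)^D\operatorname{vol}G$. By theorem 1, fewer than $I$ cuts can occur, so the algorithm returns in line 2. At that point $p\ge1/\kappa$, and every $f\in G$ has $|f-p|_E\le1$. Hence

$$\|f-p\|\le2\zeta/\alpha\le320\,D^{3/2}\kappa\xi/\delta.$$

Together with $\|f-u^*\|\le4\xi$, this gives the error bound. The number of evaluations is at most $nI$, and $D\le(2m)^d$ gives the stated count. □

**Corollary 1.** *Let $U$ be $(\beta,\kappa)$-admissible and let $\epsilon\le1/4$. Suppose that the distance from $u^*$ to $\mathcal F_m$ is at most $b_1e^{-b_2m}$ for all $m$, where $b_1,b_2>0$ are known. Then $u^*$ can be computed to accuracy $\epsilon$, with probability at least $2/3$, using*

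$$C'\kappa^d\log^{2d^2+3d+2}\frac{\kappa}{\delta\epsilon}$$

*evaluations, where $C'$ depends only on $d$, $b_1$ and $b_2$.*

*Proof.* Apply theorem 4 with $m$ a sufficiently large multiple of $\log(\kappa/(\delta\epsilon))$ and $\xi=b_1e^{-b_2m}$. □

Such constants $b_1$ and $b_2$ exist whenever $u^*$ is real analytic on a neighborhood of $\mathrm X$.

### 4.3 Proof of theorem 3(a)

Case 1: $e^\theta\le\delta^{-1/2}$.

Use the risk-sensitive example, in which $\kappa=e^\vartheta\le eM$. For an integer $j\ge e^2\vartheta$, the Taylor polynomial of $e^{-y}$ of degree $j$ has error at most $e^{-j}$ on $[0,\vartheta]$. So $u^*=e^{-\vartheta v^*}$ lies within $\xi=e^{-j}$ of $\mathcal F_{jm}$.

Apply theorem 4 with degree $jm$ and return $\hat v=-\vartheta^{-1}\log p$. Since $p,u^*\ge1/\kappa$,

$$\|\hat v-v^*\|\le\kappa\|p-u^*\|\le C(jm)^{3d/2}\delta^{-2}e^{-j}.$$

This is at most $\epsilon$ when $j$ is a sufficiently large multiple of $\log(m/(\delta\epsilon))$. The number of evaluations is at most $CM^d(jm)^{2d^2+3d+2}$, and each requires one inspection.

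Case 2: $e^\theta>\delta^{-1/2}$.

We use fitted value function iteration. Let $A_h$ be multilinear interpolation on a uniform grid of mesh $h$. For $g\in\mathcal F_m$, the Markov inequality for polynomials gives

$$\|g-A_hg\|\le\frac{h^2}8\sum_i\|\partial_i^2g\|\le\frac{d\,m^4h^2}2\|g\|.$$

Let $Q$ be interpolation onto $\mathcal F_m$ at $D$ points that maximize the absolute Vandermonde determinant. Its Lagrange basis is bounded by one, so $\|Q\|\le D$. Put

$$A=A_h+(\mathrm{Id}-A_h)Q,\qquad1/h=\big\lceil m^2\sqrt{dD/\delta}\,\big\rceil.$$

Then $A$ fixes $\mathcal F_m$ and $\|A\|\le1+\delta/2$. Hence $AT$ is a contraction whose fixed point is $v^*$. Iterating it inspects only $D+(1+1/h)^d\le Cm^{2d+d^2/2}\delta^{-d/2}$ states. □

**Remark.** The ingredients of case 2 are known. Zanette et al. (2019) use approximation operators of norm slightly above one, and Wu (2026) uses the same correction of a positive operator on spheres.

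**Remark** (Fixed grids). The argument of Zanette (2021) shows that adaptivity is essential in case 1. Fix $y\in\mathrm X$ and let $g(x)=1-|x-y|^2/d$. Suppose that one action stays put with reward zero, while another moves to $y$. If the second action pays $g-\beta$, then $v^*=g$. If it pays $\min\{g-\beta,0\}$, then $v^*=0$. The two programs agree wherever $|x-y|\ge\sqrt{d\delta}$. So, for $m\ge2$, $\epsilon\le1/4$ and any $\theta$, a grid fixed in advance needs at least $c\,\delta^{-d/2}$ points.

## 5 Lower Bounds

To a very risk-averse agent, a lottery over several peaks of the value function is worth little more than its worst outcome. An action that leads to such a lottery is then attractive only if all of its peaks are high. This allows many candidate value functions to agree with the same primitives, except in tiny neighborhoods of their peaks.

### 5.1 A family of hard programs

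Let $\phi(y)=\exp(-|y|^2/(1-|y|^2))$ for $|y|<1$, and let $\phi(y)=0$ otherwise. Elementary calculus shows that $\phi$ is 3-Lipschitz and that

$$1-2|y|^2\le\phi(y)\le1-|y|^2\qquad(|y|\le1).$$

It also belongs to the Gevrey class of order two, so $\|\partial_i^j\phi\|\le(Cj^2)^j$ for $j\ge1$ (Rodino 1993, section 1.4).

Divide $\mathrm X$ into $L^d$ equal cubes, called *cells*, and put $h=1/(4L)$. Let $W$ be a family of at least three distinct sets of $k$ cells, called *words*. Each word $z$ has one *peak* in each of its cells, within $h/4$ of the center. Define

$$f_z(x)=\sum_{y\text{ a peak of }z}\phi\Big(\frac{x-y}h\Big).$$

Each summand is supported in the interior of its cell. Write $t=t_z(x)=1-f_z(x)$. If $t<1$, then the cell containing $x$ has a peak $y$ of $z$, and $|x-y|\le h\sqrt t$. Consequently, for any word $z'$ that contains this cell,

$$f_{z'}(x)\ge f_{z'}(y)-3\sqrt t.\tag{1}$$

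The action set is $W$ at every state. Fix $K\ge2$ and put $\tau=\min\{1,Kt\}$. With probability $\tau$, action $z$ moves to a uniformly chosen peak of $z$. With probability $1-\tau$, it moves to the nearby peak $y$. This kernel is well defined and weakly continuous because $\tau=1$ whenever $t\ge1/2$.

**Lemma 2.** *Let $2\sqrt\delta\le s_0\le1$ and $\pi>0$. Suppose that:*

*(i) $R(x,z,f_{z'})\le f_{z'}(x)+t_z(x)/2$ whenever $z'\ne z$ and $t_z(x)\ge s_0^2$;*

*(ii) for each $x$, at most a fraction $\pi$ of the words have a peak within $s_0h$ of $x$.*

*Then $N\ge1/(3\pi)$ for all $\epsilon\le1/4$ and $m\ge CL\log^2(2L/s_0)$.*

*Proof.* Step 1: there are $p_z\in\mathcal F_m$ with $0\le p_z\le1$ and $\|p_z-f_z\|\le s_0^2/16$.

Extend $f_z$ periodically. Integrating by parts $j$ times bounds its Fourier coefficient at $\nu\in\mathbb Z^d\setminus\{0\}$ by $(CLj^2/|\nu|_\infty)^j$. Optimizing over $j$ gives the bound $C\exp(-c\sqrt{|\nu|_\infty/L})$.

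Put $\eta=s_0^2/32$. Truncating the series at $|\nu|_\infty\le\nu_0=CL\log^2(2L/s_0)$ leaves an error of at most $\eta/2$. Replacing each remaining sine and cosine by its Taylor polynomial of degree $C\nu_0$ adds at most $\eta/2$. If $\tilde p$ is the resulting polynomial, take $p_z=(\tilde p+\eta)/(1+2\eta)$.

Step 2: the rewards.

Define

$$r_1(x,z)=p_z(x)-\beta R(x,z,p_z),\qquad r_0(x,z)=\min_{z'\in W}\{p_{z'}(x)-\beta R(x,z,p_{z'})\}.$$

Both are continuous and bounded by one in absolute value. The *reference program* uses $r_0$ for every action. *Program $z$* uses $r_1$ for action $z$ and $r_0$ for the others. With continuation value $p_z$, action $z$ in program $z$ yields exactly $p_z(x)$, and every other action yields at most $p_z(x)$. So program $z$ has value function $p_z$.

Step 3: program $z$ agrees with the reference program wherever $t=t_z(x)\ge s_0^2$.

Action $z$ always leads to a peak of $z$, so $f_z(x)-\beta R(x,z,f_z)=\delta-t$. For $z'\ne z$, condition (i) and $R(x,z,f_{z'})\ge0$ give $f_{z'}(x)-\beta R(x,z,f_{z'})\ge-t/2$. The second expression exceeds the first by at least $t/2-\delta\ge s_0^2/4$. Replacing $f_z,f_{z'}$ by $p_z,p_{z'}$ changes each of the four terms by at most $s_0^2/16$. Hence $r_0(x,z)=r_1(x,z)$.

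Step 4: counting.

Take an algorithm that succeeds with $N$ inspections. Fix its random seed and run it on the reference program for at most $N$ inspections. By (ii) and step 3, its run on program $z$ is the same for all but a fraction $N\pi$ of the words. Distinct words satisfy $\|f_z-f_{z'}\|=1$, so $\|p_z-p_{z'}\|>1/2$. The common output is therefore correct for at most one word. Averaging over words and seeds gives $2/3\le N\pi+1/|W|\le N\pi+1/3$. □

To verify (ii), we place peaks at prescribed *sites*. By comparing volumes, a ball of radius $bh$ contains $\lceil(b/(2s_0))^d\rceil$ points that are more than $2s_0h$ apart. We use such points, around the center of each cell, as its sites. Every $x$ is then within $s_0h$ of at most one site.

### 5.2 Proof of theorem 3(b)

Put $\vartheta=\log M\le\theta$ and $k=\lceil2d\vartheta\rceil+1$. The constants $0$ and $1$ are both possible value functions, so $N\ge1$. This settles the claim for bounded $\vartheta$, and we may assume that $288\log k\le\vartheta$. In particular, $\vartheta\le k\le M^{1/288}$.

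Step 1: the words and their peaks.

Take $L=\lceil(2k)^{1/d}\rceil$, and let $W$ consist of all $k$-element subsets of $2k$ fixed cells. Put $K=144$ and $s_0=k\vartheta/M$. Then $2\sqrt\delta\le s_0\le1$, because $\sqrt\delta\le1/M$.

In each cell, choose

$$J=\big\lceil(2s_0\sqrt{8\vartheta})^{-d}\big\rceil$$

sites within $h/\sqrt{8\vartheta}$ of the center. Each of the $2k$ cells belongs to $|W|/2\ge2^{k-1}\ge M^d\ge J$ words. Distribute their peaks among its sites as evenly as possible. Each site receives at most $|W|/J$ peaks, so (ii) holds with $\pi=1/J$.

Step 2: condition (i).

Fix $z'\ne z$ and $x$ with $t\ge s_0^2$, and put

$$S=\int e^{-\vartheta f_{z'}}\,dP(x,z,\cdot).$$

Since $\theta\ge\vartheta$, we have $R(x,z,f_{z'})\le-\vartheta^{-1}\log S$. Some cell of $z$ does not belong to $z'$, and $f_{z'}$ vanishes at the peak of $z$ in that cell.

Suppose first that $\tau=1$, or that the cell of the nearby peak $y$ does not belong to $z'$. Then $S\ge1-\tau+\tau/k\ge k^{-\tau}$. Therefore

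$$R(x,z,f_{z'})\le\frac{\tau\log k}{\vartheta}\le\frac{144\,t}{288}=\frac t2.$$

In the remaining case, $\tau=144s^2$ with $s=\sqrt t\in[s_0,1/12)$, and the cell of $y$ belongs to $z'$. The peaks of $z$ and $z'$ in this cell are within $h/\sqrt{2\vartheta}$ of each other, so $b=f_{z'}(y)\ge1-1/\vartheta$. From $S\ge(1-\tau)e^{-\vartheta b}+\tau/k$, we obtain

$$e^{\vartheta b}S\ge1+\tau\Big(\frac M{ek}-1\Big)\ge1+\frac{9s^2M}k.$$

We claim that $3sM/k\ge\vartheta e^{3\vartheta s}$. If $3\vartheta s\le1$, this follows from $s\ge k\vartheta/M$. If $3\vartheta s>1$, then

$$\frac{3sM}k>\frac M{k\vartheta}\ge\vartheta M^{1/4}\ge\vartheta e^{3\vartheta s}.$$

The claim and the inequality $e^w\le1+we^w$ give

$$e^{\vartheta b}S\ge1+3\vartheta s\,e^{3\vartheta s}\ge e^{3\vartheta s}.$$

By (1), it follows that $R(x,z,f_{z'})\le b-3s\le f_{z'}(x)$.

Step 3: conclusion.

We have $L\log^2(2L/s_0)\le C\vartheta^3$. Lemma 2 now yields $N\ge J/3\ge c\,M^d\vartheta^{-5d/2}$. □

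### 5.3 Proof of theorem 3(c)

Since $N\ge1$, we may assume that $m$ is large. By Bertrand's postulate, there is a prime $k\ge24d$ between $c_1(m/\log^2m)^{d/2}$ and twice that number, where $c_1$ is a small constant depending on $d$.

Take $L=\lceil k^{2/d}\rceil$ and label $k^2$ cells by pairs of residues modulo $k$. Let the words be the graphs of the $k^{d+1}$ polynomials of degree at most $d$ modulo $k$, which form a Reed–Solomon code. Two words share at most $d$ cells, and each labeled cell belongs to $k^d$ words.

Put $K=k/(2d)$ and $s_0=24d/k$. For small $c_1$, we have $CL\log^2(2L/s_0)\le m$. We also have $k^2\le m^d\le1/\delta$, so $2\sqrt\delta\le s_0\le1$. In each cell, choose $J=\lceil(8s_0)^{-d}\rceil\le k^d$ sites within $h/4$ of the center, and distribute the peaks evenly. Then (ii) holds with $\pi=2/(kJ)$.

For (i), we bound $R$ by the expectation. The average of $f_{z'}$ over the peaks of $z$ is at most $d/k\le1/4$. If $\tau=1$, or if the cell of $y$ does not belong to $z'$, the expectation is at most $\tau d/k\le t/2$. Otherwise $b=f_{z'}(y)\ge1/2$, and the expectation is at most

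$$(1-\tau)b+\frac\tau4\le b-\frac{kt}{8d}\le b-3\sqrt t\le f_{z'}(x),$$

where we used $\sqrt t\ge s_0$ and (1). Lemma 2 gives $N\ge kJ/6\ge c\,k^{d+1}$, which is the claim. □

## 6 Conclusion

For risk-sensitive programs in fixed dimension whose value functions are polynomials with values in $[0,1]$, the state complexity is $\min\{e^\theta,(1-\beta)^{-1/2}\}^d$, subject to the degree condition and up to the factors in theorem 3. Part of the difficulty of recursive preferences is therefore intrinsic. Fitted value function iteration on a fixed grid inspects a nearly optimal number of states when $e^\theta\ge(1-\beta)^{-1/2}$. When $e^\theta$ is much smaller, adaptive sampling does far better, and the same count governs the total number of pointwise Bellman evaluations.

These results concern exact evaluations. We have not analyzed arithmetic cost, and the factor $m^{O(d^2)}$ may be large in practice. The hard programs have polynomial value functions but need not have smooth primitives, so further assumptions on the primitives could lower the cost. Finally, for Epstein–Zin preferences we have shown that the factor $\bar V^{(\gamma-1)d}$ is sharp only at unit elasticity of substitution. Whether it is sharp at other elasticities remains open.
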